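\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\newcommand{\iv}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\IR}{\mathbb{IR}}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{AE regularity of interval matrices by row exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A square interval matrix with quantified entries is AE regular if every choice of the universally quantified entries can be completed to a nonsingular matrix by a choice of the existentially quantified ones. Hlad\'{\i}k characterized this property by a parametric linear system indexed by vertex matrices. We derive his characterization from the exchange of one vector in a basis, without determinants. The proof also shows that for a matrix of order $n$, at most $(n+1)^n$ of the up to $2^{n^2}$ vertex matrices are needed. The same exchange gives a short proof of a rank criterion for the case in which the existential entries form one rectangular block of intervals with positive radii. This criterion was conjectured by Hlad\'{\i}k, and it contains his three theorems on structured quantifiers.
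\end{abstract}

\textbf{Keywords:}\textit{ Interval matrix, AE regularity, strong singularity, basis exchange.}

\section{Introduction}

AE regularity was introduced by Hlad\'{\i}k \cite{Hla2018} as a condition on the coefficient matrix under which an interval linear system with $\forall\exists$ quantification is AE solvable. The purpose of this note is to prove his characterizations of it from one elementary observation: in looking for a nonsingular matrix, we may let each row range over the whole linear span of its admissible values.

For real matrices $\underline{A}\leq\overline{A}$, compared entrywise, we write
$$
\iv{A}=\{A;\ \underline{A}\leq A\leq\overline{A}\},\qquad
A_\Delta=\tfrac12(\overline{A}-\underline{A})
$$
for the interval matrix and its radius, and $\IR^{m\times n}$ for the set of such interval matrices of size $m\times n$. Members of $\iv{A}$ are its \emph{realizations}. A property holds \emph{strongly} if all realizations have it. The unit vectors are $e_1,\dots,e_n$, and $e$ is the vector of ones.

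Suppose that every entry of $\iv{A}\in\IR^{n\times n}$ carries a quantifier $\forall$ or $\exists$. Collecting the entries of each kind and filling the other positions with zeros, we obtain $\iv{A}=\iv{A}^\forall+\iv{A}^\exists$.

\begin{definition}[\cite{Hla2018}]
The matrix $\iv{A}$ is \emph{AE regular} if, for each $A^\forall\in\iv{A}^\forall$, the interval matrix $A^\forall+\iv{A}^\exists$ has a nonsingular realization.
\end{definition}

No result of \cite{Hla2018} is labelled as the main one; we take it to be Theorem~4, the characterization valid for an arbitrary position of quantifiers. (All numbers refer to the arXiv version.) It is proved here, in a stronger form, as Theorem~\ref{thmMain}. The original proof is already short, and rests on the fact that the determinant, being affine in each entry, attains its extremes at vertex matrices. We need only linear independence, and the gain for this theorem lies in the tools and in the smaller system rather than in length.

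The other characterizations, Theorems~9--11 of \cite{Hla2018}, concern structured quantifiers and include the longest proof of that paper. There, the case of one existential column is handled by a chain of rank arguments, a separate degenerate case and a Laplace expansion. The case of several full columns is treated separately, and the common generalization is left as Conjecture~2. We obtain all of these at once in Theorem~\ref{thmBlock}, from a single extension to a basis.

The underlying linear algebra is classical. Lemma~\ref{lmmExch} is the Steinitz exchange, applied once to each row. It is also implicit in Rado's theorem on independent transversals \cite{Rad1942}, whose condition depends only on spans. For matrices with some entries prescribed and the others free, nonsingular and maximum rank completions were characterized by Hartfiel and Loewy \cite{HarLoe1984} and by Cohen, Johnson, Rodman and Woerdeman \cite{CohJoh1989}; see \cite{Gee1999,IvaKar2010} for algorithms. Theorem~\ref{thmBlock} can be deduced from those more general characterizations, so what we contribute is the direct proof. The closest later work on interval matrices is that of Rubei \cite{Rub2019,Rub2018}, who characterized strong singularity by induction and expansion of the determinant. None of these results is used below.

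\section{Strong singularity}

We begin with the only tool of the paper.

\begin{lemma}\label{lmmExch}
Let $S_1,\dots,S_n$ be sets of row vectors of length $n$. If some nonsingular matrix has its $i$th row in $\spn S_i$ for every $i$, then some nonsingular matrix has its $i$th row in $S_i$ for every $i$.
\end{lemma}

\begin{proof}
Row $i$ lies outside the span of the other rows, hence so does some member of $S_i$. Putting this member in place of row $i$ keeps the matrix nonsingular. Do this for $i=1,\dots,n$.
\end{proof}

A realization of $\iv{A}$ is a \emph{vertex matrix} if all its entries are endpoints of their intervals. We call a vertex matrix \emph{elementary} if it differs from $\underline{A}$ in at most one entry of each row.

\begin{theorem}\label{thmVert}
For $\iv{A}\in\IR^{n\times n}$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\iv{A}$ is strongly singular,
\item[(ii)] all vertex matrices of $\iv{A}$ are singular,
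\item[(iii)] all elementary vertex matrices of $\iv{A}$ are singular.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Let $S_i$ consist of the $i$th row $r$ of $\underline{A}$ and the rows $r_1,\dots,r_n$, where $r_j$ is $r$ with its $j$th entry raised to $\overline{a}_{ij}$. Row $i$ of any $A\in\iv{A}$ has the form $r+\sum_j t_j(r_j-r)$, so it lies in $\spn S_i$. Thus, if some $A\in\iv{A}$ is nonsingular, Lemma~\ref{lmmExch} gives a nonsingular elementary vertex matrix.
\end{proof}

The equivalence of (i) and (ii) is \cite[Theorem~1]{Hla2018}. Theorem~2 of that paper, by which strong singularity passes from $\iv{A}$ to $[-A_\Delta,A_\Delta]$, is immediate as well, since row $i$ of any matrix in $[-A_\Delta,A_\Delta]$ also lies in $\spn S_i$.

\section{AE regularity}

Let $A^\exists_v$, $v\in V$, be the vertex matrices of $\iv{A}^\exists$. For $A^\forall\in\iv{A}^\forall$, Hlad\'{\i}k's master system is
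\begin{align}\label{eqMaster}
(A^\forall+A^\exists_v)x_v=0,\quad [-e,e]^Tx_v=1,\quad v\in V.
\end{align}
The interval equation means that $c_v^Tx_v=1$ for some $c_v\in[-e,e]$.

\begin{theorem}\label{thmMain}
A matrix $\iv{A}=\iv{A}^\forall+\iv{A}^\exists\in\IR^{n\times n}$ fails to be AE regular if and only if there is $A^\forall\in\iv{A}^\forall$ for which \eqref{eqMaster} has a solution. This remains true if $V$ indexes only the elementary vertex matrices of $\iv{A}^\exists$.
\end{theorem}

\begin{proof}
The interval equation excludes $x_v=0$, and any nonzero vector satisfies it once one of its entries is scaled to $1$. So \eqref{eqMaster} has a solution exactly when all $A^\forall+A^\exists_v$, $v\in V$, are singular. For either choice of $V$, Theorem~\ref{thmVert} says that this happens exactly when $A^\forall+\iv{A}^\exists$ has no nonsingular realization.
\end{proof}

If row $i$ of $\iv{A}^\exists$ has $d_i$ entries of positive radius, the second choice of $V$ reduces the number of subsystems in \eqref{eqMaster} from $\prod_i2^{d_i}\leq2^{n^2}$ to $\prod_i(d_i+1)\leq(n+1)^n$.

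We add a remark on the relation to linear systems. AE solvability allows the solution to depend on the universal parameters, so it follows from AE regularity for every right-hand side, simply because nonsingular systems are solvable \cite[Theorem~3]{Hla2018}. An AE solution, on the other hand, is one vector that serves for all values of these parameters. The assertion in \cite{Hla2018} that AE regularity guarantees such a vector is not correct: the equation $[1,2]^\forall x=1$ has an AE regular matrix, but no $x$ satisfies both $x=1$ and $2x=1$.

\section{Structured position of quantifiers}

Now let the existential entries form one rectangular block. After permuting rows and columns, we have
\begin{align}\label{eqBlock}
\iv{A}=\begin{pmatrix}
\iv{B}^\forall&\iv{D}^\exists\\
\iv{C}^\forall&\iv{E}^\forall
\end{pmatrix}\in\IR^{n\times n},
\qquad \iv{D}\in\IR^{k\times\ell}.
\end{align}
Here $0\leq k,\ell\leq n$, and a matrix without rows counts as having full row rank.

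\begin{theorem}\label{thmBlock}
Suppose that all entries of $\iv{D}$ have positive radius. Then \eqref{eqBlock} is AE regular if and only if both $(\iv{B}^T\;\iv{C}^T)$ and $(\iv{C}\;\iv{E})$ have strongly full row rank.
\end{theorem}

\begin{proof}
``Only if.'' If a choice of $B,C,E$ makes the first $n-\ell$ columns or the last $n-k$ rows dependent, then the matrix is singular for every $D$.

``If.'' Fix $B,C,E$, and complete them to a matrix $A$ by any $D\in\iv{D}$. The first $n-\ell$ columns of $A$ are independent, so the rows of $A$ and the unit vectors $e_j^T$, $j>n-\ell$, together span the whole space. From this spanning set, extend the last $n-k$ rows of $A$ to a basis. Leave the rows of $A$ that belong to the basis in their places, and put the unit vectors of the basis in the remaining places, all of which are among the first $k$. The resulting matrix is nonsingular.

Let $S_i$ be the set of values taken by row $i$ as $D$ ranges over $\iv{D}$. For $i\leq k$ and $j>n-\ell$, the vector $e_j^T$ is a multiple of the difference of two members of $S_i$, because the radii are positive. Hence Lemma~\ref{lmmExch} applies and gives a nonsingular realization with the prescribed $B,C,E$.
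\end{proof}

This is Conjecture~2 of \cite{Hla2018}. Taking $\ell=1$ gives Theorem~10 of that paper, and taking $\ell=1$ with real blocks $B,C,E$ gives its Theorem~9. Taking $k=n$ gives its Theorem~11.

\section{Conclusion}

Whether an interval matrix has a nonsingular realization depends only on the linear spans of its interval rows. A basis of admissible rows can therefore be sought among few vertices, which gives the general characterization of AE regularity. It can also be constructed with the help of unit vectors, which gives the rank criterion for one existential block with positive radii. The reduced master system is still of exponential size in general. The results of \cite{Hla2018} on M-matrices and H-matrices are independent of these questions and were not considered here.

\end{document}
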